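# Secure Event-Triggered Control for Vehicle Platooning under Bounded Gain Modification Attacks of Any Duty Cycle Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies secure consensus in a platoon of discrete-time double integrators whose controller gains are modified by an attacker. The model is noise-free, the inputs are unconstrained, and the leader has a directed path to every follower. Nikoutadbir, Torabi and Bolouki obtained event-triggered consensus when a combination of attack duration and attack frequency lies below a ratio of convergence and divergence rates. We keep their plant and gain matrix, redesign the event generator, and replace that condition by the requirement that the attack duty cycle of each vehicle be less than one. The attack frequency is unrestricted, and the gain modifications may have any sign and any finite relative size $\Gamma$. A dynamic version of the scheme converges exponentially without knowing the attack parameters or the graph. For $\Gamma>1$ and attackers who may modify both gains, we also prove matching limits for all deterministic causal schemes. If attack bursts last at most $L$ samples, the optimal decay rate has order $\Gamma^{-L/2}$, up to factors depending on $\Gamma$ and the graph. If bursts at time $t$ last up to $\beta\log_\Gamma t+O(1)$ samples, consensus is achievable for $\beta<2$ and cannot be guaranteed for $\beta>2$.

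**Keywords:** secure consensus, vehicular platoon, event-triggered scheme, gain modification attack

## 1 Introduction

The vehicles of a platoon exchange positions and velocities in order to travel at a common speed with prescribed gaps [2]. Event-triggered control reduces this exchange by transmitting only when a local test calls for it [3]. Both the network and the controllers can be attacked. In particular, Dadras et al. [4] showed that tampering with controller gains can destabilize a platoon.

De Persis and Tesi [5] described intermittent denial-of-service (DoS) attacks by their average duration and frequency. For DoS, Feng and Tesi [6] used predictors to reach the largest possible bound on these quantities, and Sun et al. [7] estimated them online. DoS removes information or control action. A gain modification can also reverse and amplify the control action, and the results for such multiplicative attacks are more restrictive. He and Mo [8] treated scaling attacks on multi-agent systems under duration and frequency bounds. Galarza-Jimenez et al. [9] tolerated multiplicative attacks during a limited fraction of time. The double integrator has also been stabilized with a nonnegative, persistently exciting input gain [10], and with an input gain of unknown but constant sign [11]. The recent platoon design in [12] concerns additive attacks on the links.

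The closest work is that of Nikoutadbir, Torabi and Bolouki [1], who consider attacks on the velocity gain in an undirected platoon. Their main theorem asserts consensus under static triggering if

$$\tau_0+\Delta^*f_0<\frac{\tilde\alpha}{\tilde\alpha+\tilde\gamma}.\tag{1}$$

Here $\tau_0$ is the attack duty cycle, $f_0$ is the attack frequency, and $\Delta^*$ is the longest affected triggering interval. The constants $\tilde\alpha$ and $\tilde\gamma$ are Lyapunov decay and growth rates. Their dynamic scheme has a condition of the same form. The right side of (1) is $0.1864$ in their example, and $\Delta^*$ is found there by simulation.

This paper makes two contributions, both for the noise-free model with unconstrained inputs and bounded gain modifications.

First, we design event generators for which (1) is replaced by

$$\tau_0<1.$$

This condition is imposed on each vehicle separately. The graph may be directed, provided the leader reaches every follower. The static scheme is tuned using bounds on the attack and the graph (Theorem 1). The dynamic scheme needs no such information (Theorem 2). To our knowledge, no earlier result on gain or scaling attacks covers every duty cycle below one with arbitrary signs and magnitudes.

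Second, we determine the limits of attack mitigation when both gains may be modified by a relative amount $\Gamma>1$. For a fixed graph and fixed $\Gamma$, the decay rate of Theorem 1 has the optimal order in the burst length. Bursts may even grow like $\beta\log_\Gamma t$ if $\beta<2$ (Theorem 3), whereas no deterministic causal scheme withstands $\beta>2$ (Theorem 4).

In our design, a vehicle coasts between events, so that a modified gain multiplies zero. After an event it repeats a velocity correction until the correction has approximately succeeded, and only then broadcasts. Its neighbors therefore experience the attack as a delay and a bounded position jump. Three ingredients are borrowed. Prediction of broadcast states is standard in model-based triggering [13]. The weighted $\ell^1$ residual in the Lyapunov function adapts the analysis of asynchronous diffusion iterations [14]. Switching a parameter when a signal leaves an envelope is an idea from switching adaptive control [15].

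Section 2 formulates the problem, and Section 3 presents the static and dynamic schemes. Section 4 treats growing bursts and the impossibility results. Section 5 gives examples, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the $\ell^1$ norm or its induced matrix norm, and $\mathbf 1$ is the all-ones vector. Time $t$ is a nonnegative integer. A superscript $+$ denotes the value at time $t+1$.

## 2 Problem formulation and preliminaries

### 2.1 Graph theory

The leader is vehicle $0$ and the followers are $1,\dots,N$. Follower $i$ receives broadcasts from a set $\mathcal N_i\subseteq\{0,\dots,N\}\setminus\{i\}$.

*Assumption 1:* There is a directed path from the leader to every follower.

Put $w_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and $w_{ij}=0$ otherwise. Let $W=(w_{ij})_{i,j=1}^N$ and $M=W-I$. The matrix $W$ is substochastic, and Assumption 1 makes its spectral radius less than one. Hence $\pi^T=\mathbf 1^T\sum_{k\ge0}W^k$ is finite, and

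$$\pi_j=1+\sum_{i=1}^N\pi_iw_{ij}\ge1.\tag{2}$$

We use the two graph constants $\bar\pi=\max_j\pi_j=\|M^{-1}\|$ and $\chi=\|M\|\ge1$.

### 2.2 Problem formulation

As in [1], the vehicles are double integrators with sampling time $\hat T$, and the leader has constant velocity. We multiply velocities by $\hat T$ and accelerations by $\hat T^2$, and subtract the desired offset from each position. With $x_i=[p_i,v_i]^T$, the model becomes

$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad u_0=0.\tag{3}$$

Let $\delta_i=x_i-x_0$, and let $\delta$ stack these errors. Consensus means $\delta(t)\to0$.

The nominal input is $u_i=K\hat q_i$, where $\hat q_i\in\mathbb R^2$ is supplied by the event generator of vehicle $i$. The gain $K=[k_p,k_v]$ is arbitrary with $k_v\ne0$. In particular, it may be the gain designed in [1].

All vehicles broadcast their states at $t=0$. If the latest broadcast of vehicle $j$ up to time $t$ occurred at $t'$, its state is predicted by $\hat x_j(t)=[\hat p_j(t),\hat v_j(t)]^T=A^{t-t'}x_j(t')$. Thus $\hat x_0=x_0$. Follower $i$ computes the combined measurement

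$$[y_i(t),z_i(t)]^T=\sum_{j\in\mathcal N_i}w_{ij}\big(\hat x_j(t)-\hat x_i(t)\big).\tag{4}$$

Our schemes use only differences of states, so we may take $x_0\equiv0$ in the analysis. Then $y=M\hat p$ and $z=M\hat v$.

### 2.3 Attack model

Let $\varrho_i(t)=1$ if follower $i$ is attacked at time $t$, and $\varrho_i(t)=0$ otherwise. The applied input is

$$u_i(t)=\big[k_p(1+\gamma_{p,i}(t)),\;k_v(1+\gamma_{v,i}(t))\big]\hat q_i(t),\qquad |\gamma_{p,i}(t)|,\,|\gamma_{v,i}(t)|\le\Gamma\varrho_i(t).\tag{5}$$

The modifications are otherwise arbitrary and may depend on the states. Since $\Gamma$ is only an upper bound, we take $\Gamma>1$, and we put $\kappa=(\Gamma/(\Gamma-1))^2$. As in [1], the sensors, links and event generators are not attacked.

*Assumption 2 (Attack Duration):* There are $\zeta_0\ge0$ and $0\le\tau_0<1$ such that, for each follower $i$ and all $t\ge t_0\ge0$,

$$\sum_{t'=t_0}^{t-1}\varrho_i(t')\le\zeta_0+\tau_0(t-t_0).\tag{6}$$

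A *burst* is a maximal run of consecutive attacked samples of one follower.

*Lemma 1:* Under Assumption 2, every burst has at most $L=\lfloor\zeta_0/(1-\tau_0)\rfloor$ samples. Conversely, if every burst has at most $L$ samples, then Assumption 2 holds with $\tau_0=\zeta_0=L/(L+1)$.

*Proof:* See Appendix A.

*Remark 1:* The attack of [1] is the case $\gamma_{p,i}=0$ of (5). There the duration bound applies to the union of all attack intervals, whereas (6) allows some vehicle to be under attack at every instant. If attack intervals are measured in continuous time, an interval of length $\tau$ contains at most $\tau/\hat T+1$ samples. The duration and frequency bounds of [1] then give (6) with duty cycle $\tau_0+\hat Tf_0$. Because $\Delta^*\ge\hat T$, condition (1) with $\tilde\gamma\ge0$ implies Assumption 2 under this reading too.

## 3 Event-triggered secure control

The schemes have a threshold $\sigma\in[0,1)$, an integer $n\ge1$, and weights $\epsilon_i(t)\in(0,1]$. Define

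$$s_i(t)=\epsilon_i(t)y_i(t)+z_i(t).$$

A follower is either *idle*, with $\hat q_i=0$, or *busy* with a maneuver. A follower that has no maneuver in progress starts one at time $t$ if

$$|s_i(t)|>\sigma\epsilon_i(t)|y_i(t)|.\tag{7}$$

Suppose a maneuver starts at $t_k$. The vehicle stores the requested correction $r=\frac23s_i(t_k)\neq0$ and sets $\theta_0=0$. At step $j=0,1,\dots$, that is, at time $t_k+j$, it measures

$$\nu_j=v_i(t_k+j)-v_i(t_k),\qquad e_j=\theta_jr-\nu_j.$$

If $j\ge n$ and $|e_j|\le|r|/2$, the maneuver ends and the vehicle broadcasts its true state. Otherwise the vehicle sets

$$\theta_{j+1}=\begin{cases}1,&|e_j|>|r|,\\ \min\{1,\theta_j+1/n\},&|e_j|\le|r|,\end{cases}\qquad \hat q_i(t_k+j)=\Big[0,\ \frac{\theta_{j+1}r-\nu_j}{k_v}\Big]^T.\tag{8}$$

Thus it follows a velocity ramp, and it skips to the end of the ramp if the tracking error becomes large. At each time, broadcasts precede the evaluation of (4) and (7). A maneuver with $h$ steps is busy on $[t_k,t_k+h)$, and the next one may start at $t_k+h$. Consecutive broadcasts of a follower are at least $n$ samples apart.

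*Remark 2:* This event generator differs from those in [1]. The signal $\hat q_i$ is refreshed at every step of a maneuver and is zero between maneuvers. No attack is detected or identified, and the entire input passes through the attacked gain $k_v$.

*Lemma 2:* Consider a maneuver started at $t_k$. Suppose that every burst on this vehicle that begins before $t_k+n$ has at most $L$ samples, and put

$$C=4n+2L+4\kappa\Gamma^L/n.\tag{9}$$

Then the maneuver ends at some step $h$, and its velocity change $d=\nu_h$ satisfies

$$h\le C,\qquad \frac13\le\frac{d}{s_i(t_k)}\le1,\qquad\sum_{j=0}^{h-1}|\nu_j|\le C|d|.\tag{10}$$

*Proof:* See Appendix B.

We next construct a Lyapunov function along a fixed trajectory. It uses the outcomes of maneuvers in progress, which the vehicles need not know. For a follower that is busy at time $t$ with a maneuver $[t_k,t_k+h)$, define:

- $m_i(t)=d$;
- $a_i(t)=d$ if $t=t_k$;
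- $\ell_i(t)=t_k+h-t$ if $t>t_k$;
- $D_i(t)=d$ and $J_i(t)=\sum_{j<h}\nu_j$ if $t=t_k+h-1$.

In all other cases these quantities are zero. Put $\bar m=m-a$, $E=\operatorname{diag}(\epsilon_i)$ and $\underline\epsilon=\min_i\epsilon_i$, and define

$$U=\sum_i\Big[\pi_i|s_i-\bar m_i|+\big(\pi_i-\tfrac12\big)|\bar m_i|\Big],\qquad Q=\sum_i\ell_i\big(|s_i|+|m_i|\big),$$

$$V=\|y\|+2Q+16\chi CU.\tag{11}$$

Finally, let

$$\Lambda=18\chi\bar\pi C,\qquad\epsilon^*=\frac{1-\sigma}{4\Lambda},\qquad\lambda(t)=\frac{(1-\sigma)\underline\epsilon(t)}{2(1+2\Lambda\underline\epsilon(t))},\qquad\xi=E^+y^+-Ey.$$

Note that $\lambda(t)\ge(1-\sigma)\underline\epsilon(t)/3$ whenever $\underline\epsilon(t)\le\epsilon^*$.

*Lemma 3:* Let Assumption 1 hold and let each $\epsilon_i$ be nonincreasing. Let $C$ be any constant for which (10) holds for all maneuvers started up to time $t$. Then

$$\|\delta(t)\|\le2\bar\pi V(t),\qquad V(0)\le\chi\Lambda\|\delta(0)\|.\tag{12}$$

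Moreover, if $\mathcal I$ is any set of followers with $\epsilon_i(t)\le\epsilon^*$ for $i\in\mathcal I$, then

$$V^+\le(1-\lambda)V+\Lambda\omega,\qquad \omega=\sum_{i\in\mathcal I}(\epsilon_i-\epsilon_i^+)|y_i|+\sum_{i\notin\mathcal I}|\xi_i|.\tag{13}$$

*Proof:* An idle vehicle has $u_i=0$ regardless of the attack. Hence $x_i=\hat x_i$ when a vehicle is idle and when it starts a maneuver. It follows that $\hat p^+=\hat p+\hat v+J$ and $\hat v^+=\hat v+D$. Therefore

$$y^+=(I-E)y+s+MJ,\qquad s^+=s+MD+\xi,\qquad\bar m^+=m-D,\tag{14}$$

and $\|J\|\le C\|D\|$ by (10). Put

$$Y=\|Ey\|,\qquad S=\sum_{i\text{ busy}}(|s_i|+|m_i|).$$

Idle vehicles violate (7), so $\|s\|\le\sigma Y+S$. The first equation in (14) now gives

$$\|y^+\|-\|y\|\le-(1-\sigma)Y+S+\chi C\|D\|,\tag{15}$$

$$\|y^+-y\|\le2Y+S+\chi C\|D\|.\tag{16}$$

First, we bound the change in $U$. If vehicle $i$ starts a maneuver, then $\bar m_i=0$, and $m_i=a_i$ has the sign of $s_i$ with $|a_i|\le|s_i|$. Replacing $\bar m$ by $m$ in $U$ therefore lowers it by exactly $\frac12\|a\|$. By (14),

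$$s^+-\bar m^+=(s-m)+WD+\xi,\qquad|\bar m_i^+|=|m_i|-|D_i|.$$

By (2), $\sum_i\pi_i|(WD)_i|\le\sum_j(\pi_j-1)|D_j|$. Thus

$$U^+-U\le-\tfrac12\|a\|-\tfrac12\|D\|+\bar\pi\|\xi\|.\tag{17}$$

Second, we bound the change in $Q$. An idle vehicle has $\ell_i=\ell_i^+=0$. A busy vehicle has $\ell_i^+=t_k+h-t-1\le C$, and $m_i^+=m_i$ whenever $\ell_i^+>0$. Hence

$$\ell_i^+(|s_i^+|+|m_i^+|)\le(t_k+h-t-1)(|s_i|+|m_i|)+C|s_i^+-s_i|.$$

The quantity $(t_k+h-t)(|s_i|+|m_i|)$ is the $i$th term of $Q$ if $t>t_k$. If $t=t_k$, it is at most $4C|a_i|$ by (10). Summing over $i$ gives

$$Q^+-Q\le-S+4C\|a\|+\chi C\|D\|+C\|\xi\|.\tag{18}$$

Combining (15), (17) and (18), and using $\chi,\bar\pi\ge1$, we obtain

$$V^+-V\le-(1-\sigma)Y-S-5\chi C\|D\|+\Lambda\|\xi\|.$$

Since $\xi_i=\epsilon_i^+(y_i^+-y_i)-(\epsilon_i-\epsilon_i^+)y_i$, we have $\|\xi\|\le\epsilon^*\|y^+-y\|+\omega$. Now (16) and $\Lambda\epsilon^*=(1-\sigma)/4$ yield

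$$V^+-V\le-\tfrac{1-\sigma}2(Y+S)+\Lambda\omega.$$

Also $\|y\|\le Y/\underline\epsilon$, $Q\le CS$ and $U\le\bar\pi(Y+2S)$. Hence $V\le(1/\underline\epsilon+2\Lambda)(Y+S)$, which proves (13).

It remains to prove (12). The definition of $U$ gives $\|s\|\le2U$ and $\|\bar m\|\le2U$. We have $\|\hat p\|+\|\hat v\|\le\bar\pi(2\|y\|+\|s\|)$. By (10), both $|p_i-\hat p_i|$ and $|v_i-\hat v_i|$ are at most $C|\bar m_i|$. Therefore

$$\|\delta\|\le2\bar\pi\|y\|+(2\bar\pi+4C)U\le2\bar\pi V.$$

At $t=0$ we have $Q=0$ and $\bar m=0$, and both $\|y\|$ and $\|s\|$ are at most $\chi\|\delta(0)\|$. Thus $V(0)\le(1+16\chi\bar\pi C)\chi\|\delta(0)\|\le\chi\Lambda\|\delta(0)\|$. ∎

### 3.1 Secure static event-triggered consensus under gain modification attacks

In the static scheme, all weights equal a constant $\epsilon$.

*Theorem 1:* Consider the platoon (3) under the attack (5), with Assumptions 1 and 2. Let $L$ be as in Lemma 1 and $C$ as in (9). If

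$$0<\epsilon\le\epsilon^*=\frac{1-\sigma}{72\chi\bar\pi C},$$

then the scheme (7), (8) gives, for every initial condition,

$$\|\delta(t)\|\le36\chi^2\bar\pi^2C\Big(1-\frac{1-\sigma}3\epsilon\Big)^t\|\delta(0)\|.\tag{19}$$

For $n=\lceil\Gamma^{L/2}\rceil$ and $\epsilon=\epsilon^*$, the decay factor in (19) is at most

$$1-\frac{(1-\sigma)^2}{3024\,\kappa\chi\bar\pi}\,\Gamma^{-L/2}.\tag{20}$$

*Proof:* By Lemmas 1 and 2, every maneuver satisfies (10). Apply Lemma 3 with $\mathcal I$ the set of all followers. Then $\omega=0$ and $\lambda\ge(1-\sigma)\epsilon/3$, so (12) and (13) give (19).

For (20), note that $\Gamma^{L/2}\ge L\ln\Gamma$ and $\ln\Gamma\ge1-1/\Gamma\ge1/\kappa$. Thus $L\le\kappa\Gamma^{L/2}$. The stated choice of $n$ gives $C\le(8+6\kappa)\Gamma^{L/2}\le14\kappa\Gamma^{L/2}$, and (20) follows. ∎

*Remark 3:* When $\tau_0>1/\Gamma$, the attacker can make the time average of $1+\gamma_{v,i}$ negative. Theorem 1 therefore covers attacks under which the gain has the wrong sign on average. The skip in (8) is responsible for the exponent $L/2$. Without it, the attacker could place a full burst in every part of the ramp. With it, the tracking error exceeds $|r|$ during at most one burst of each maneuver.

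### 3.2 Dynamic event-triggered secure consensus under gain modification attacks

The static weight depends on $\Gamma$, $L$ and the graph. To remove this dependence, choose any $\mu_0>0$ and $\epsilon_i(0)\in(0,1]$. Follower $i$ maintains the internal variables

$$\mu_i(t)=\frac{\mu_0}{\epsilon_i(t)}\exp\big(-\epsilon_i(t)^2t\big),\qquad\epsilon_i(t+1)=\begin{cases}\epsilon_i(t)/2,&|y_i(t)|>\mu_i(t),\\ \epsilon_i(t),&\text{otherwise}.\end{cases}\tag{21}$$

*Theorem 2:* Fix any $\sigma\in[0,1)$ and $n\ge1$, and apply the scheme (7), (8), (21) to the platoon (3). Let the graph satisfy Assumption 1. Let the attack (5) satisfy Assumption 2, with any finite $\Gamma$ and $\zeta_0$ and any $\tau_0<1$. Then, for every initial condition, each $\epsilon_i$ changes only finitely often, and $\delta(t)\to0$ exponentially. The constants in the exponential bound may depend on the trajectory.

*Proof:* Take $C$ from Lemmas 1 and 2. Let $\mathcal I$ be the set of followers whose weights are halved infinitely often. Choose $t_1$ such that, for $t\ge t_1$, we have $\epsilon_i(t)\le\epsilon^*$ for $i\in\mathcal I$ and $\epsilon_i(t)$ is constant for $i\notin\mathcal I$.

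For $i\notin\mathcal I$ and $t\ge t_1$, (21) gives $|y_i(t)|\le\mu_i(t)$. Hence $|\xi_i(t)|\le2\mu_0\exp(-\epsilon_i^2t)$. Since $\|y\|\le V$, (13) implies

$$V(t+1)\le\big(1-\lambda(t)+b(t)\big)V(t)+c_1\exp(-\alpha t),\qquad t\ge t_1,$$

for some $c_1\ge0$ and $\alpha>0$. Here $b(t)=\Lambda\sum_{i\in\mathcal I}(\epsilon_i(t)-\epsilon_i(t+1))$ is nonnegative and summable.

Put $\lambda'(t)=\min\{\lambda(t),\alpha/2\}\le1$. This function is nonincreasing, so iteration gives

$$V(t)\le\exp\Big(\sum_{t'} b(t')\Big)\Big[V(t_1)\exp\big(-\lambda'(t)(t-t_1)\big)+c_1\sum_{t'=t_1}^{t-1}\exp\big(-\lambda'(t)(t-1-t')-\alpha t'\big)\Big].$$

Because $\alpha-\lambda'(t)\ge\alpha/2$, there is a constant $c_2>0$, independent of $t$, with

$$V(t)\le c_2\exp\big(-\lambda'(t)t\big),\qquad t\ge t_1.\tag{22}$$

Suppose that $\mathcal I\ne\emptyset$. Then $\underline\epsilon(t)\to0$, and for all large $t$,

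$$\lambda'(t)\ge(1-\sigma)\underline\epsilon(t)/3\ge4\underline\epsilon(t)^2.$$

There are arbitrarily large $t$ with $\underline\epsilon(t+1)<\underline\epsilon(t)$. At such a time, some follower with $\epsilon_i(t)<2\underline\epsilon(t)$ halves its weight. By (21) and (22),

$$\frac{\mu_0}{2\underline\epsilon(t)}\exp\big(-4\underline\epsilon(t)^2t\big)\le\mu_i(t)<|y_i(t)|\le c_2\exp\big(-4\underline\epsilon(t)^2t\big).$$

Thus $\underline\epsilon(t)>\mu_0/(2c_2)$ at all these times, a contradiction.

Therefore $\mathcal I=\emptyset$, and $\lambda'(t)$ is eventually a positive constant. The claim follows from (22) and (12). ∎

*Remark 4:* Condition (1) does not involve $\zeta_0$, and neither does the design in Theorem 2. A single scheme thus handles every bounded attack that satisfies the duration assumption of [1], with duration counted in samples. The frequency assumption, the interval $\Delta^*$ and the ratio $\tilde\alpha/(\tilde\alpha+\tilde\gamma)$ are no longer needed.

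## 4 Attack mitigation and its limits

We now consider attacks whose bursts grow without bound, so that Assumption 2 fails for every $\tau_0<1$.

*Assumption 3 (Growing Bursts):* There are $L_0,\beta\ge0$ such that every burst that begins at time $t$ has at most $L_0+\beta\log_\Gamma(t+1)$ samples.

Write $\bar t=t+8$ and use the schedule

$$\epsilon_i(t)=\epsilon(t)=\frac{\ln\bar t}{\bar t},\qquad n(t)=\Big\lceil\frac{\bar t}{\ln^2\bar t}\Big\rceil.\tag{23}$$

A maneuver started at $t_k$ uses $n=n(t_k)$ throughout. The schedule does not depend on the attack or the graph.

*Theorem 3:* Consider the platoon (3) under the attack (5). Let Assumption 1 hold, and let Assumption 3 hold with $\beta<2$. Then the scheme (7), (8), (23) achieves consensus from every initial condition, with

$$\|\delta(t)\|\le\exp\Big(-\frac{1-\sigma}6\ln^2t+O(\ln t)\Big).$$

*Proof:* For a maneuver started at $t$, we have $t+n(t)\le2\bar t$. Lemma 2 thus applies with $L\le L_0+\beta\log_\Gamma(2\bar t)$, and the constant (9) is

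$$O(\bar t/\ln^2\bar t)+O(\ln\bar t)+O(\bar t^{\,\beta-1}\ln^2\bar t)=O(\bar t/\ln^2\bar t).$$

The function $\bar t/\ln^2\bar t$ is increasing. Hence there is a constant $c_3$ such that all maneuvers started up to time $t$ satisfy (10) with $C(t)=c_3\bar t/\ln^2\bar t$.

Let $V_t$ and $\Lambda_t$ denote $V$ and $\Lambda$ with $C=C(t)$. Since $\Lambda_t\epsilon(t)\to0$, for large $t$ Lemma 3 applies with $\mathcal I$ the set of all followers. We have $0\le\epsilon(t)-\epsilon(t+1)\le\epsilon(t)/\bar t$, so $\Lambda_t\omega\le V_t(t)/\bar t$. Also $C(t+1)\le(1+1/\bar t)C(t)$. Consequently,

$$V_{t+1}(t+1)\le\Big(1+\frac1{\bar t}\Big)\Big(1-\frac{1-\sigma}3\,\frac{\ln\bar t}{\bar t}+\frac1{\bar t}\Big)V_t(t).$$

Multiply these inequalities, use $\sum_{t'\le t}\epsilon(t')=\frac12\ln^2t+O(1)$, and apply (12). ∎

For the converse, a *causal scheme* is any deterministic rule that computes the signals $\hat q_i(t)$ from all states up to time $t$ and all attack values before time $t$. It may be centralized, may communicate at every sample, and may know the attack bounds.

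We attack only follower 1, with $\gamma_{p,1}=\gamma_{v,1}=\gamma$. Writing $\delta_1=[p,v]^T$ and $\bar u=K\hat q_1$, we have

$$p^+=p+v,\qquad v^+=v+(1+\gamma)\bar u.\tag{24}$$

*Lemma 4:* Fix a causal scheme and a time $t_0$. Let $f$ be positive and strictly decreasing on $t\ge t_0$, with $|v(t_0)|\ge f(t_0)$, and let $L(t)\ge1$ be integers. There is an attack from time $t_0$ onward, in which a burst begun at $t$ has at most $L(t)$ samples, such that one of the following holds.

(a) $|v(t)|\ge f(t)$ for all $t\ge t_0$.

(b) For some $t\ge t_0$, the sample $t+L(t)$ is not attacked and

$$|p(t+L(t)+1)|\ge\Gamma^{L(t)}\big(f(t)-f(t+1)\big).$$

In case (b), the attack is specified only through time $t+L(t)$.

*Proof:* See Appendix C.

*Theorem 4:* Consider (3) and (5), where $\Gamma>1$ and both gains may be modified. The following hold for every causal scheme.

(i) If $\tau_0=1$ is allowed in (6), an attack prevents consensus whenever $\delta_1(0)\ne0$.

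(ii) For every integer $L\ge1$ and every $\delta_1(0)\neq0$, some attack with bursts of at most $L$ samples gives

$$\limsup_{t\to\infty}\frac{\|\delta(t)\|}{(1-\Gamma^{-L/2})^t}>0.$$

(iii) For every $\beta>2$, some attack satisfying Assumption 3 with this $\beta$ prevents consensus from $\delta_1(0)=[1,0]^T$.

*Proof:* For (i), take $\gamma\equiv-1$, which cancels the input.

For (ii), put

$$\eta=\Gamma^{-L/2},\qquad f(t)=\max\{|v(0)|,\eta|p(0)|\}\,(1-\eta)^t.$$

Call a time $t$ *good* if $\max\{|v(t)|,\eta|p(t)|\}\ge f(t)$. Time $0$ is good.

At a good time with $|v(t)|<f(t)$, do not attack. Then $\eta|p(t+1)|\ge f(t)-\eta f(t)=f(t+1)$, so $t+1$ is good.

At a good time with $|v|\ge f$, apply Lemma 4 with the constant length $L$. In case (a), all later times are good. In case (b),

$$\eta|p(t+L+1)|\ge\eta^2\Gamma^Lf(t)=f(t)\ge f(t+L+1).$$

So $t+L+1$ is good and follows an unattacked sample, and the construction can be repeated. There are infinitely many good times, which proves (ii).

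For (iii), put $\eta=(\beta-2)/3$. Choose an integer $t^*\ge2$ such that

$$\sum_{t\ge t^*}t^{-1-\eta}\le\frac12,\qquad\frac\eta2\,t^\beta(t+1)^{-2-2\eta}\ge1\quad\text{for all }t\ge t^*.\tag{25}$$

Use $\gamma=-1$ before time $t^*$, so that $p(t^*)=1$ and $v(t^*)=0$. The rest of the attack consists of phases. Each phase begins at a time at least $t^*$ at which $|p|\ge1$.

In a phase, do not attack while $|v(t)|<t^{-1-\eta}$. If this lasts forever, then $|p|\ge1/2$ forever by (25). Otherwise, let $t_0$ be the first time of the phase with $|v(t_0)|\ge t_0^{-1-\eta}$. Note that $t_0>t^*$, so the initial burst has ended. Apply Lemma 4 with

$$f(t)=\tfrac12t_0^{-1-\eta}(1+t^{-\eta}),\qquad L(t)=\lceil\beta\log_\Gamma t\rceil.$$

In case (a), $|v|$ stays above $\frac12t_0^{-1-\eta}$. In case (b), the mean value theorem gives $f(t)-f(t+1)\ge\frac\eta2(t+1)^{-2-2\eta}$. By (25), $|p(t+L(t)+1)|\ge1$, and a new phase begins.

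Either some phase lasts forever or $|p|\ge1$ infinitely often. In both cases consensus fails. Assumption 3 holds with $L_0=t^*$. ∎

*Remark 5:* For the attack class (5), Theorems 2 and 4(i) show that $\tau_0<1$ is necessary and sufficient among duration bounds of the form (6). For fixed $\Gamma$ and a fixed graph, (20) and Theorem 4(ii) show that the optimal decay rate is $\Theta(\Gamma^{-L/2})$. Theorems 3 and 4(iii) identify $\beta=2$ as the threshold for growing bursts. We do not decide the case $\beta=2$. We also make no impossibility claim for an attacker confined to $k_v$.

## 5 Examples

The values below are computed directly from the formulas; no simulation is reported.

*Example 1:* The platoon in [1] has six followers in a bidirectional chain. In physical units, $\hat T=0.2$ and $K=[0.1259,\,2.5252]$, and the attack raises $k_v$ to $3.25$. The conditions reported there are $\tau_0+0.4f_0<0.1864$ for the static scheme and $\tau_0+0.8f_0<0.1801$ for the dynamic scheme. With the same gain, Theorem 2 admits every $\tau_0<1$ and every attack frequency. It also admits, for example, reversal of the sign of $k_v$ during 99 of every 100 samples.

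For this graph, $\chi=5/2$ and $\pi=[12,22,30,36,40,21]^T$. With $\Gamma=2$, $L=n=4$ and $\sigma=1/2$, we get $C=88$ and $\epsilon^*\approx7.9\times10^{-7}$. The constants of Theorem 1 are not optimized, and this value is very small. The dynamic scheme does not use it, since (21) lowers a weight only after an observed violation.

*Example 2:* Consider one maneuver with $r=1$ and $n=4$. Let $\gamma_{v,i}=-2$ during its first four steps, and let the fifth step be unattacked. Then

$$(\nu_0,\dots,\nu_5)=(0,\,-\tfrac14,\,-1,\,-3,\,-7,\,1).$$

The ramp is abandoned at step 2, where $e_2=3/2$, and the vehicle broadcasts at step 5. Its neighbors receive the requested velocity change $d=1$ and a position correction $J_i=-11.25$. They never react to the intermediate velocities.

## 6 Conclusion

For noise-free double-integrator platoons in which the leader reaches every follower, event-triggered consensus is achievable under bounded gain modification attacks of any duty cycle below one. No frequency constraint is needed, and the dynamic scheme requires no knowledge of the attack or the graph. When both gains can be modified and $\Gamma>1$, the optimal decay rate has order $\Gamma^{-L/2}$ in the burst length $L$, and the threshold for growing bursts is $2\log_\Gamma t$. As Example 2 shows, large transients can occur during a burst. Input saturation, measurement noise and collision avoidance are not covered by these results.

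## 7 Appendix

### A. Proof of Lemma 1

Applying (6) to $l$ consecutive attacked samples gives $l\le\zeta_0+\tau_0l$, so $l\le\zeta_0/(1-\tau_0)$.

Conversely, suppose that bursts have at most $L$ samples. A window of $l$ samples then contains at least $\lfloor l/(L+1)\rfloor\ge(l-L)/(L+1)$ unattacked samples. Hence it contains at most $L(l+1)/(L+1)$ attacked ones. ∎

### B. Proof of Lemma 2

Let $\gamma_j=\gamma_{v,i}(t_k+j)$. The nominal input at step $j$ is $\bar u_j=e_j+(\theta_{j+1}-\theta_j)r$. By (5) and (8),

$$e_0=0,\qquad e_{j+1}=-\gamma_j\bar u_j.\tag{26}$$

In particular, an unattacked step resets the error to zero. One of the steps $n-1,\dots,n-1+L$ would be unattacked, so the maneuver ends at some $h\le n+L\le C$. Since $\theta_j=1$ for $j\ge n$, the stopping test gives $|d-r|\le|r|/2$. Hence $1/3\le d/s_i(t_k)\le1$ and $|r|\le2|d|$.

Let $j^*\le n$ be the first index with $\theta_{j^*}=1$. Let $b_j$ be the number of consecutive attacked steps of the maneuver immediately before step $j$. Define

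$$\phi(b)=\frac{|r|}n\sum_{l=1}^b\Gamma^l,\qquad\text{so that}\qquad\phi(b+1)=\Gamma\big(\phi(b)+|r|/n\big).$$

For $j\le j^*-2$, rule (8) shows that $|e_j|\le|r|$ and $\theta_{j+1}-\theta_j=1/n$. Induction in (26) gives $|e_j|\le\phi(b_j)$ for $j\le j^*-1$.

At step $j=j^*-1$ there are two cases. Either $\theta_{j+1}-\theta_j\le1/n$, or $|e_j|>|r|$ and therefore $|\bar u_j|\le2|e_j|$. In both cases $|\bar u_j|\le2(\phi(b_j)+|r|/n)$. At all later steps $\bar u_j=e_j$. It follows that $|e_j|\le2\phi(b_j)$ for every $j\le h$.

From index $j^*$ onward, an error that vanishes remains zero. The nonzero errors $e_j$ with $j\ge j^*-1$ are therefore produced by a single burst, which begins before time $t_k+n$. Their values $b_j$ are distinct and at most $L$. Hence

$$\sum_{j=j^*-1}^{h}|e_j|\le2\sum_{b=1}^L\phi(b)\le\frac{2\kappa\Gamma^L}n|r|.$$

The earlier errors sum to at most $n|r|$. Finally, $|\nu_j|\le|r|+|e_j|$ gives

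$$\sum_{j<h}|\nu_j|\le\Big(2n+L+\frac{2\kappa\Gamma^L}n\Big)|r|\le C|d|.\qquad∎$$

### C. Proof of Lemma 4

The attacker maintains $|v(t)|\ge f(t)$ until case (b) occurs. At time $t$, it does not attack if $|v+\bar u|\ge f(t+1)$. Otherwise it attacks. In that event, put

$$g(t)=|v(t)|-f(t+1)\ge f(t)-f(t+1)>0,$$

and note that $|\bar u|\ge|v|-|v+\bar u|>g(t)$.

Suppose first that this is not the last permitted sample of the current burst. The attacker chooses $\gamma=\pm\Gamma$ so that

$$|v^+|=|v+\bar u|+\Gamma|\bar u|\ge|v|+(\Gamma-1)g(t).$$

Then $|v^+|\ge f(t+1)$, and $g(t+1)\ge|v^+|-f(t+1)\ge\Gamma g(t)$. If no burst reaches its last permitted sample, we obtain (a).

Otherwise, suppose that a burst begun at $t$ reaches $t'=t+L(t)-1$. By the preceding estimates,

$$|\bar u(t')|>\Gamma^{L(t)-1}\big(f(t)-f(t+1)\big).$$

By (24),

$$p(t'+2)=p(t')+2v(t')+\bar u(t')+\gamma\bar u(t'),$$

whatever input is applied at $t'+1$. One of the choices $\gamma=\pm\Gamma$ gives $|p(t'+2)|\ge\Gamma|\bar u(t')|$. The attacker makes this choice and leaves the sample $t'+1$ unattacked, which gives (b). ∎
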